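# Above-Average Selection of Symmetric Devices in Federated Learning: Imbalance Is at Most Linear for One Participant and Can Be Exponential for Two

Claude

*Autonomous unpublished manuscript*

**Abstract**—The federated learning (FL) scheme PALORA requires the average fairness index of the participants to be at least that of all selectable devices. The index is a model gap divided by a moving average of past participation. In this paper, the largest participation imbalance permitted by this constraint is studied. The setting has $M$ always-selectable devices with equal dataset sizes and equal model gaps, a fixed number of local iterations, $K$ participants per interval, and forgetting rate $g$. The imbalance is proved to be at most $\min\{8Mg^{-1/2},\,60M^2K^{M/2}\}$, and at most $M-1$ when $K=1$. For $2\le K\le M/4$, large $M$, and sufficiently small $g$, the worst case is $K^{\Theta(M)}$. The exponent $M/2$ is asymptotically sharp when $K\to\infty$ and $K/M\to0$. For $3\le K\le M/4$ and all $g\ge4^{-\lfloor M/12\rfloor}$, the worst case is $g^{-1/2}$ up to factors polynomial in $M$, which is the rate of random selection.

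**Index Terms**—Federated learning, participant selection, fairness, perceptron cycling theorem, anti-Hadamard matrix

## 1 Introduction

In federated learning (FL), a server trains a model with a different subset of devices in each interval [2]. Devices that are selected more often have more influence on the model, so selection needs a fairness rule. Always selecting the most neglected devices is one such rule, but it leaves no room to exploit good wireless channels.

Zhang *et al.* [1] adopt a more flexible rule in PALORA. Each device has a fairness index for training (FITR), equal to its model gap divided by a moving average of its past local iterations. Any set of participants is allowed if its average index is at least the average over the selectable devices [1, Eq. (22)].

Since this is the only fairness constraint in their scheduling problem, a natural question arises: *how unequal can participation become if the constraint is obeyed in every interval?* The question is studied here for symmetric devices, i.e., devices that are always selectable and have equal dataset sizes and model gaps. The numbers of participants and local iterations are fixed. Equal participation is then the clear target, and any imbalance is due to the scheduler.

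With one participant, an over-served device is never selected. With two, it can be selected together with an under-served partner. This freedom turns out to compound across the population. For $M$ symmetric devices, $K$ participants, and forgetting rate $g$, the contributions are as follows:

- The imbalance of every admissible schedule is bounded by $\min\{8Mg^{-1/2},60M^2K^{M/2}\}$, and by $M-1$ if $K=1$.
- For $3\le K\le M/4$, the worst-case imbalance is shown to be at least $\frac{K}{100M}\min\{g^{-1/2},2^{\lfloor M/12\rfloor}\}$. For large $K$ in this range and sufficiently small $g$, it is at least $K^{(1/2-o(1))(M-3K)}$.
- For $K=2$, schedules are constructed whose imbalance grows as a power of $1/g$ until it is exponential in $M$.

Related work is reviewed in Section 2, and the model is given in Section 3. Upper bounds are derived in Section 4 and lower bounds in Section 5. Benchmark rules are compared in Section 6. Limitations are discussed in Section 7, and Section 8 concludes.

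## 2 Related Work

Long-term participation rates in FL are enforced through Lyapunov optimization in [3]. Proportional-fair scheduling also divides by a moving average of past service and is analyzed with a logarithmic potential [4], which is reused in Lemma 2. These methods optimize a score in each interval. The constraint of [1] only asks for an above-average score, and no bound on participation imbalance is given in [1].

If forgetting is removed and the index is linearized, the constraint becomes the hypothesis of the perceptron cycling theorem [5]. This theorem says that a walk with finitely many possible steps stays bounded if each step has a nonpositive inner product with the current position. The closest earlier idea is that of Gelfand *et al.* [6], who use it to show that herding matches moments without exact maximization.

The cycling bound is quantified by Amaldi and Hauser [7], and robust versions are studied by Harks [8]. Czerwiński *et al.* [9] use chains of subspaces to obtain $(2/\delta)^{d-1}$ for unit vectors in $\mathbb R^d$, where $\delta$ is the least nonzero distance from a vector to a span of others. For 0/1 vectors, their bound is $d^{d^2/2+o(d^2)}$. Lemma 3 below is a variant of these theorems. It serves only as a tool, and its proof is included because slack and forgetting are both needed.

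The lower bounds use the progress argument for the perceptron [10] and the fact that small integer inequalities can force huge solutions [11], [12]. These ideas do not apply directly. A scheduler cannot negate or rescale a step, every step must contain exactly $K$ devices, and forgetting destroys integrality. The constructions that overcome these restrictions are the main technical contribution.

## 3 System Model

### 3.1 The Fairness Constraint

Let $\mathcal M=\{1,\dots,M\}$. In interval $i$, a *cohort* $S_i$ of exactly $K$ devices is selected, where $1\le K<M$. Write $\rho=K/M$, and write $x(S)=\sum_{m\in S}x_m$ for any vector $x$.

Throughout Sections 3–6, all devices are selectable and have equal dataset sizes. Their model gaps are positive and equal within each interval. The number of local iterations is constant and is normalized to one. The participation history of [1, Eq. (20)], started from equal values, is

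$$G(i)=(1-g)G(i-1)+g\mathbf 1_{S_i},\qquad G(0)=\rho\mathbf 1,\tag{1}$$

where $g\in(0,1)$. The fairness constraint becomes

$$\frac1K\sum_{m\in S_i}\frac1{G_m(i-1)}\ \ge\ \frac1M\sum_{m\in\mathcal M}\frac1{G_m(i-1)}.\tag{2}$$

A cohort satisfying (2) is *eligible*. A schedule is *admissible* if all its cohorts are eligible.

### 3.2 Metric of Participation Imbalance

Let $y(i)=(G(i)-\rho\mathbf 1)/g$ and $v_S=\mathbf 1_S-\rho\mathbf 1$. Then

$$y(i)=(1-g)y(i-1)+v_{S_i},\qquad y(0)=0.\tag{3}$$

Thus $y_m$ is the discounted number of participations of device $m$ beyond its fair share, and $y(\mathcal M)=0$. The *worst-case imbalance* is

$$\Lambda_g(M,K)=\sup\|y(i)\|_\infty,$$

where the supremum is over all admissible schedules and all $i$. Since every first cohort is eligible and $0<G_m\le1$, it always holds that $1/2\le\Lambda_g\le1/g$.

**Lemma 1.** *Let $w$ be the vector $(\rho y_m/G_m)_m$ with its mean subtracted. A cohort $S$ is eligible if and only if $w(S)\le0$, and $w$ and $y$ order the devices in the same way. If $\|y\|_\infty\le R$ and $gR\le\rho/2$, then $\|w-y\|_\infty\le2gR^2/\rho$.*

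*Proof:* Since $G_m=\rho+gy_m$,

$$\frac{\rho y_m}{G_m}=\frac\rho g\Big(1-\frac\rho{G_m}\Big)=y_m-\frac{gy_m^2}{G_m}.\tag{4}$$

The middle expression gives the first two claims. For the third, $y$ has mean zero and each $gy_m^2/G_m$ lies in $[0,2gR^2/\rho]$. □

## 4 Theoretical Study of the Fairness Guarantee

**Theorem 1.** *In the model of Section 3, for all $1\le K<M$ and $g\in(0,1)$,*

$$\Lambda_g(M,K)\le\min\{8Mg^{-1/2},\ 60M^2K^{M/2}\}.$$

*Moreover, $\Lambda_g(M,1)\le M-1$.*

A logarithmic potential gives the first bound. It also shows that (2) implies a linear constraint with bounded slack, to which a cycling argument is applied.

### 4.1 Dependence on the Forgetting Rate

**Lemma 2.** *Let $g\le K/(60M^2)$. Along every admissible schedule, $\|y\|_2^2\le15K/g$, and every eligible cohort satisfies $\langle y,v_S\rangle\le30M$.*

*Proof:* Let $u_m=G_m/\rho$. These numbers have mean one, so

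$$\Pi:=-\sum_m\ln u_m=\sum_m(u_m-1-\ln u_m).$$

It is shown by induction that $\Pi\le\Pi_0:=5gM^2/K$, where $\Pi_0\le1/12$. Initially $\Pi=0$.

Suppose $\Pi\le\Pi_0$. The function $u-1-\ln u$ is convex, vanishes at $1$, and exceeds $1/12$ at $1/2$ and $3/2$. Hence all $u_m$ lie in $[1/2,3/2]$. Selecting $S$ multiplies $u_m$ by $1+\delta_m$, where $\delta_m=g(\mathbf 1_S(m)/G_m-1)\ge-1/2$. By (2),

$$\sum_m\delta_m\ge g\sum_m(1/u_m-1)\ge g\Pi.$$

Also, $\sum_m\delta_m^2\le g^2(M+4K/\rho^2)\le g\Pi_0$. Since $-\ln(1+\delta)\le-\delta+\delta^2$ for $\delta\ge-1/2$, the new potential is at most $(1-g)\Pi+g\Pi_0\le\Pi_0$.

On $[1/2,3/2]$, $u-1-\ln u\ge(u-1)^2/3$. Therefore $\|y\|_2^2\le3\rho^2\Pi_0/g^2=15K/g$. Finally, (4) gives

$$\langle y,v_S\rangle\le w(S)+g\sum_{m\in S}\frac{y_m^2}{G_m}\le\frac{2g}\rho\cdot\frac{15K}g=30M.\qquad\square$$

### 4.2 A Bound Independent of the Forgetting Rate

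**Lemma 3.** *Let a finite set $\mathcal V$ of vectors of norm at most $\beta$ span $\mathbb R^d$. Let $\nu$ be the least volume of a parallelepiped spanned by a basis in $\mathcal V$. Suppose $y_0=0$ and $y_i=(1-g)y_{i-1}+v_i$, where $v_i\in\mathcal V$ and $\langle y_{i-1},v_i\rangle\le\sigma$ for a fixed $\sigma\ge0$. Then*

$$\|y_i\|_2\le\sqrt{e(d+1)}\,(\sigma+\beta^2)\beta^{d-1}/\nu.$$

*Proof:* Put $s=\sigma+\beta^2$, $a=\beta\sqrt{1+1/d}$, and $r_0=s\sqrt{d+1}/\beta$. For each subspace $L$ spanned by vectors of $\mathcal V$, let $\nu(L)$ be the least volume of a basis of $L$ in $\mathcal V$, with $\nu(\{0\})=1$. Define

$$r_L=\frac{r_0a^{\dim L}}{\nu(L)},\qquad\Psi(x)=\max_L\{\operatorname{dist}(x,L)^2+r_L^2\}.$$

If $v\in\mathcal V$ has distance $h>0$ from $L$, and $L'=L+\mathbb Rv$, then $\nu(L')\le h\nu(L)$. Thus $r_{L'}\ge r_La/h>r_L$.

It follows that $\Psi(0)=(r_0a^d/\nu)^2$, which is at most the square of the claimed bound. Also, $\Psi(x)\ge\|x\|^2$ and $\Psi((1-g)x)\le\Psi(x)$. It therefore suffices to prove $\Psi(x+v)\le\Psi(x)$ whenever $v\in\mathcal V$ and $\langle x,v\rangle\le\sigma$.

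Let $L$ attain the maximum at $z=x+v$. Write $z=z_L+z_\perp$ for the orthogonal decomposition, and let $t=\langle z_\perp,v\rangle$. If $v\in L$, then $t=0$. Otherwise, comparison of $L$ with $L'$ gives $t^2/h^2\ge r_{L'}^2-r_L^2$, so

$$|t|\ge r_L\sqrt{a^2-h^2}.$$

Comparison with $\{0\}$ gives $r_0^2+\|z_L\|^2\le r_L^2$. Since $\langle z,v\rangle\le s$, the Cauchy–Schwarz inequality yields

$$t\le s+\|z_L\|\sqrt{\beta^2-h^2}\le r_L\sqrt{s^2/r_0^2+\beta^2-h^2}<r_L\sqrt{a^2-h^2}.$$

Hence $t\le0$ in both cases. It follows that $\operatorname{dist}(x,L)\ge\operatorname{dist}(z,L)$, and so $\Psi(x)\ge\Psi(z)$. □

*Proof of Theorem 1:* If $g>K/(60M^2)$, both bounds follow from $\Lambda_g\le1/g$. Otherwise, Lemma 2 gives the first bound.

For the second, the vectors $v_S$ span $\mathbf 1^\perp$, and any basis among them has volume

$$|\det(\mathbf 1_{S_1},\dots,\mathbf 1_{S_{M-1}},\mathbf 1)|/\sqrt M\ge M^{-1/2}.$$

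Lemma 3 with $d=M-1$, $\beta=\sqrt K$, and $\sigma=30M$ gives $\|y\|_2\le31\sqrt e\,M^2K^{M/2-1}$.

If $K=1$, an eligible device has $G_m$ at most the harmonic mean of $G$, and hence $y_m\le0$. By (3), no coordinate of $y$ ever exceeds one. The coordinates sum to zero, so none is below $-(M-1)$. □

## 5 Admissible Schedules with Large Imbalance

### 5.1 Three or More Participants

**Theorem 2.** *In the model of Section 3, let $3\le K\le M/4$.*

*(a) For every $g\in(0,1)$,*
$$\Lambda_g(M,K)\ge\frac{\rho}{100}\min\{g^{-1/2},\ 2^{\lfloor M/12\rfloor}\}.$$

*(b) If $K$ is sufficiently large and $g$ is sufficiently small in terms of $M$ and $K$, then $\Lambda_g(M,K)\ge K^{(1/2-\epsilon_K)(M-3K)}$. Here $\epsilon_K$ depends only on $K$ and tends to zero as $K\to\infty$.*

The basic idea is to design a potential that some eligible cohort can push upward unless the imbalance is already large.

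The devices are divided into *cells* $C_1,\dots,C_J$ of a common size $c\le K$ and a *pool* $E$, such that

$$|E|=M-cJ\ge3K,\qquad KJ\le(M-2K)\lfloor K/c\rfloor.\tag{5}$$

A cohort is *plain* if it consists of whole cells and pool devices.

**Lemma 4.** *Let $W$ be obtained from $\mathcal M$ by deleting any cells and at most $2K$ pool devices. Some random plain cohort inside $W$ contains every device of $W$ with probability $K/|W|$.*

*Proof:* Let $W$ contain $a$ cells and $s\ge K$ pool devices, and put $k^*=Ka/(ac+s)$. Then $k^*\le a$, and (5) gives

$$k^*\le KJ/(cJ+s)\le KJ/(M-2K)\le\lfloor K/c\rfloor.$$

Round $k^*$ randomly to a neighboring integer $k$ with mean $k^*$. Choose $k$ cells and $K-kc$ pool devices uniformly from $W$. The inclusion probabilities are $k^*/a$ and $(K-ck^*)/s$, and both equal $K/|W|$. □

Now let $\theta\in\mathbb R^M$ vanish on the pool and sum to zero on each cell. A *link* is a set $T\subseteq\mathcal M\setminus E$ with $|T|\le K-1$ and $\theta(T)\ge2$. The vector $\theta$ has *gain* $B\ge1$ if, for all $b>0$ and $w\in\mathbb R^M$, the inequalities

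$$w(T)\ge\max\{b/2,\ w(C_1),\dots,w(C_J)\}\quad\text{for every link }T\tag{6}$$

imply $\|w\|_\infty\ge Bb$.

**Lemma 5.** *If (5) holds and $\theta$ has gain $B$, then*

$$\Lambda_g\ge R:=\rho\min\Big\{\frac B{16},\ \frac1{\sqrt{32g}},\ \frac1{2g(\|\theta\|_1+1)}\Big\}.$$

*Proof:* Suppose $\Lambda_g<R$. By Lemma 1, $\|w-y\|_\infty\le\rho/16$ at every reachable state. Define

$$\Theta(y)=\langle\theta,y\rangle-\min_{e\in E}y_e,$$

and let $r\in E$ attain the minimum. For any cohort $S$ and any $e\in E$, the next state $y^+$ satisfies

$$\Theta(y^+)-(1-g)\Theta(y)\ \ge\ \theta(S)+\rho-\mathbf 1_S(e)-(y_e-y_r).\tag{7}$$

It is claimed that the right side is at least $\rho/2$ for some eligible $S$ and some $e$.

If an eligible cohort has $\theta(S)\ge2$, or is plain and avoids $r$, then $e=r$ works. Assume that no such cohort exists, and put $b=-w_r$.

Every plain cohort avoiding $r$ then has $w(S)>0$. Hence $w(W)>0$ for every set $W$ in Lemma 4 that omits $r$. Since $w(\mathcal M)=0$,

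$$w(U)<b\tag{8}$$

whenever $U$ consists of whole cells and at most $2K-1$ devices of $E\setminus\{r\}$. Taking $U=\emptyset$ gives $b>0$.

Let $T$ be a link, and let $Q\subseteq E\setminus\{r\}$ have size $K-1-|T|$. The cohort $T\cup Q\cup\{r\}$ is not eligible, so $w(T)>b-w(Q)$. Applying (8) to $Q\cup C_j$ gives $w(T)>w(C_j)$. Applying it to the union of two disjoint choices of $Q$ gives $2w(T)>b$. Thus (6) holds, and

$$Bb\le\|w\|_\infty\le R+\rho/16\le B\rho/8.$$

So $b\le\rho/8$. By (8), every pool device has $w_e<b$, and hence $y_e-y_r\le2b+\rho/8\le3\rho/8$. Lemma 4 with $W=\mathcal M$ shows that some plain cohort $S$ is eligible. Any $e\in E\setminus S$ now proves the claim.

Following the claim in each interval gives $\Theta(y(i))\ge\frac\rho{2g}(1-(1-g)^i)$. However, $\Theta(y(i))\le(\|\theta\|_1+1)\Lambda_g$. Letting $i\to\infty$ gives $\Lambda_g\ge R$, a contradiction. □

*Proof of Theorem 2(a):* Let $\mu$ be the minimum in the statement. If $\mu<4$, the bound follows from $\Lambda_g\ge1/2$. Otherwise, take $J=\lfloor\log_2\mu\rfloor\ge2$ cells $C_j=\{p_j,p_j',q_j\}$. Condition (5) holds because $J\le M/12$, $K\le M/4$, and $\lfloor K/3\rfloor\ge K/5$.

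On $C_j$, set $\theta=(X_j,X_j,-2X_j)$ with $X_j=2^{j+1}-2$. Then $\|\theta\|_1+1\le2^{J+4}$. The sets $\{p_1\}$ and $\{p_1'\}$ are links, as are $\{p_j,q_{j-1}\}$ and $\{p_j',q_{j-1}\}$ for $j\ge2$.

Suppose (6) holds, and put $t_0=0$ and $t_j=-w_{q_j}$. Then

$$w_{p_j}\ge t_{j-1}+b/2,\qquad w_{p_j'}\ge t_{j-1}+w(C_j).$$

Adding these gives $t_j\ge2t_{j-1}+b/2$. Hence $\theta$ has gain $B=(2^J-1)/2\ge\frac38\cdot2^J$.

Since $\mu/2<2^J\le\mu\le g^{-1/2}$, the three terms in Lemma 5 are at least $3\mu/256$, $\mu/6$, and $\mu/32$. Each exceeds $\mu/100$. □

Part (b) uses the following theorem of Alon and Vũ [12]: *the largest absolute value of an entry in the inverse of an invertible $n\times n$ matrix with entries in $\{0,1\}$ is $n^{(1/2+o(1))n}$.*

*Proof of Theorem 2(b):* One such matrix is placed in each cell, and the output of each cell is fed into the next. Take

$$n=\lfloor K/\ln K\rfloor,\qquad c=n+1,\qquad J=\lfloor(M-3K)(1-c/K)/c\rfloor.$$

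For large $K$, condition (5) holds, $2n\le K-1$, and $Jn=(1-o(1))(M-3K)$ uniformly in $M\ge4K$.

Let $A$ be an extremal matrix, with rows and columns permuted so that $\chi=|(A^{-1})_{11}|$ is the extremal value. Let $\tau$ be the sign of $(A^{-1})_{11}$. Choose signs $\sigma_k$ with $\sigma_k\tau(A^{-1})_{1k}=|(A^{-1})_{1k}|$, so that $\sigma_1=1$.

For $x\in\mathbb R^M$, let $x^\ell\in\mathbb R^n$ be its restriction to the first $n$ devices of $C_\ell$, and put $x^0=0$. For $1\le\ell\le J$, define

$$f_{\ell1}(x)=(Ax^\ell)_1-\tau x_1^{\ell-1},\qquad f_{\ell k}(x)=\sigma_k(Ax^\ell)_k\quad(2\le k\le n).$$

This system is block triangular and invertible. Choose $\theta$ so that every form equals $2$, and use the last device of each cell to make the cell sum zero.

Each form can be written as $x(T^+)-x(T^-)$. If $T^-$ is empty, then $T^+$ is a link. Otherwise, $T^-$ lies in one cell $C$ disjoint from $T^+$. The form then equals $x(T)-x(C)$, where $T=T^+\cup(C\setminus T^-)$ has at most $2n$ devices and is a link.

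Consequently, (6) implies that all $f_{\ell k}(w)\ge0$ and that $f_{11}(w)\ge b/2$. Therefore

$$\tau w_1^\ell=\sum_k|(A^{-1})_{1k}|\,\sigma_k(Aw^\ell)_k\ \ge\ \chi\,(Aw^\ell)_1.$$

The right side is at least $\chi b/2$ for $\ell=1$, and at least $\chi\tau w_1^{\ell-1}$ for $\ell\ge2$. Thus $\theta$ has gain $\chi^J/2$, and Lemma 5 gives $\Lambda_g\ge\rho\chi^J/32$ for small $g$.

Finally, $J\ln\chi=(1/2-o(1))(M-3K)\ln K$. The term $\ln(32/\rho)$ is negligible in comparison, because $M-3K\ge M/4$. □

### 5.2 Two Participants

For $K=2$, a link has only one device, so cells cannot be chained. Instead, the imbalance of lower levels is repeatedly spent to raise a higher level and is then rebuilt.

**Theorem 3.** *In the model of Section 3, for all $M\ge3$ and $g\in(0,1)$,*

$$\Lambda_g(M,2)\ge\tfrac18\min\{(gM^2)^{-1/14},\ (5/4)^{M/2-4}\}.$$

*Proof:* Let $\mu$ be the minimum and $J=\lfloor\log_{5/4}\mu\rfloor$. If $J\le5$, then $\mu<4$ and the bound follows from $\Lambda_g\ge1/2$. Assume $J\ge6$.

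A schedule is first built for the process $x\mapsto x+v_S$, which starts at zero and has no forgetting. A pair is *legal* if $x(S)<0$. Since all coordinates are multiples of $1/M$, a legal pair has $x(S)\le-1/M$.

*1) Layout.* As $M\ge2J+8$, the devices can be divided into two marker pairs $Y_1,Y_2$, level pairs $P_0,\dots,P_J$, and a core of at least two devices. The first cohort consists of one device of $Y_1$ and one core device. Afterwards, marker devices are served only as the pairs $Y_1$ and $Y_2$. Thus $x(Y_1)-x(Y_2)$ is always an odd integer.

At the start of each operation below, write $P_j=\{p_j,q_j\}$ with $D_j:=x_{p_j}-x_{q_j}\ge0$.

*2) Draining.* To *drain* a set $U$, the other devices are divided into groups of size at least two, including $Y_1$ and $Y_2$. Legal pairs inside groups are served for as long as possible. Termination is addressed in step 5.

At termination, every group has a nonnegative sum, and the two markers together have sum at least one. Hence $x(U)\le-1$. All coordinates in $U$ have dropped by the same amount.

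*3) Operation $O_j$, for $1\le j\le J$.* First, drain $U=P_{j-1}\cup P_j$, with the markers, the core, and the remaining levels as groups. No $D_k$ changes, and $x(U)\le-1$.

Second, if $j\ge3$, drain $U\cup\{p_{j-2}\}$, with $q_{j-2}$ added to the core group. Before this stage, $x(P_{j-2})\ge0$, so $x_{p_{j-2}}\ge D_{j-2}/2$. If the common drop is $t\ge0$, then afterwards

$$x(U)\le-4t,\qquad x(U)+D_{j-2}/2-t<0.$$

Together these give $x(U)\le-\frac25D_{j-2}$, where $D_{j-2}$ is the value at the start of the operation.

Third, serve $\{p_j,q_{j-1}\}$ while it is legal. Put $Z=D_{j-1}+1$ for $j\le2$, and $Z=D_{j-1}+\frac25D_{j-2}$ for $j\ge3$. At the start of this stage,

$$x_{p_j}+x_{q_{j-1}}=\tfrac12\big(x(U)+D_j-D_{j-1}\big)\le\tfrac12(D_j-Z).$$

Each service raises this sum by less than two and raises $D_j$ by one. The new value of $D_j$ is therefore at least $\frac34D_j+\frac14Z$. No $D_k$ with $k>j$ is changed.

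*4) Recursion.* Let $X_j=(5/4)^{j-2}$. Procedure $\mathcal B_0$ does nothing. Procedure $\mathcal B_j$ runs "$\mathcal B_{j-1}$, then $O_j$" eleven times, and then runs $\mathcal B_{j-1}$ once more.

By induction, $\mathcal B_j$ ends with $D_k\ge X_k$ for $1\le k\le j$ and leaves the higher $D_k$ unchanged. Indeed, each call of $O_j$ has $Z\ge1.056X_j$, and $1.056\,(1-(3/4)^{11})>1$. The procedure $\mathcal B_J$ uses $12^J-1$ operations.

*5) Length.* Put $R=X_J/2\ge1$. Run $\mathcal B_J$, and stop as soon as $\|x\|_\infty\ge R$. Every stage leaves some device unserved, and its coordinate drops by $2/M$ per interval. So within $MR+1$ intervals, either the stage ends or the schedule stops. By step 4, the schedule does stop, after $I\le4\cdot12^JMR$ intervals.

*6) Admissibility.* The bound $gM^2\le(5/4)^{-14J}$ implies $16g\,12^JM^2R^2\le1$. Run the same cohorts in (3). Since

$$y(i)-x(i)=(1-g)\big(y(i-1)-x(i-1)\big)-gx(i-1),$$

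it follows that $\|y-x\|_\infty\le gIR\le1/(4M)$.

Before each selection, $\|y\|_\infty\le2R$, so Lemma 1 gives $\|w-y\|_\infty\le4gMR^2\le1/(4M)$. Every legal pair thus has $w(S)\le x(S)+1/M\le0$. The first cohort is eligible as well.

The schedule is therefore admissible, and $\Lambda_g\ge R/2=0.16\,(5/4)^J\ge\mu/8$. □

**Corollary 1.** *In the model of Section 3, let $2\le K\le M/4$, let $M$ be sufficiently large, and let $g$ be sufficiently small in terms of $M$ and $K$. Then $\ln\Lambda_g=\Theta(M\ln K)$. If $K\to\infty$ and $K/M\to0$, then $\ln\Lambda_g=(1/2+o(1))M\ln K$.*

*Proof:* Theorem 1 gives the upper bounds. For $K$ above an absolute constant, Theorem 2(b) gives $\Lambda_g\ge K^{M/16}$ and the asymptotic statement. For the finitely many smaller $K$, Theorems 2(a) and 3 give $\Lambda_g\ge2^{\Omega(M)}$. □

## 6 Comparison with Benchmark Rules

**Largest indexes.** Suppose the $K$ devices with the largest indexes are always selected. Up to a common shift, each update contracts $y$ and adds one to its $K$ smallest coordinates. This preserves $\max_my_m-\min_my_m\le1$, so the imbalance is at most one.

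**Random selection.** For independent uniform cohorts, (3) shows that the variance of $y_m$ tends to $\rho(1-\rho)/(g(2-g))$.

TABLE 1. Imbalance for $K\le M/4$ and $g\ge4^{-\lfloor M/12\rfloor}$

| Selection rule | Imbalance |
|---|---|
| $K$ largest indexes | at most $1$ |
| Constraint (2), $K=1$ | at most $M-1$ |
| Constraint (2), $K\ge3$, worst case | between $\rho g^{-1/2}/100$ and $8Mg^{-1/2}$ |
| Uniformly random | standard deviation $\Theta(\sqrt\rho\,g^{-1/2})$ |

Thus, for $3\le K\le M/4$, the constraint cannot guarantee a better dependence on $g$ than random selection until the memory $1/g$ is exponential in $M$.

## 7 Discussion

The lower bounds also apply to an FL instance with its actual model gaps. Let $M\ge12$ and $F_m(\omega)=\frac12\|\omega-\mathbf e_m\|^2$ on $\mathbb R^M$. Let each local model be the minimizer $\mathbf e_m$, and let FITR weight all coordinates equally. Suppose the server starts at $\mathbf 1/M$ and moves a fraction $g$ toward the cohort average in each interval. Then $\omega=G/K$, and the index of device $m$ is $\phi(G_m)$, where

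$$\phi(t)=\sqrt{1+\|\omega\|^2-2t/K}\,\big/\,t.$$

This function is decreasing, and $|\phi''|=O(|\phi'(\rho)|/\rho)$ on $[\rho/2,3\rho/2]$. By Taylor's theorem, Lemma 1 holds with a larger absolute constant when $w$ is the centered vector $(\phi(G_m)/(g\phi'(\rho)))_m$.

Section 5 uses the index only through Lemma 1, so Theorem 2(a) holds here with a smaller constant. Since $F_m-F_{m'}=g(y_{m'}-y_m)/K$, the losses can differ by $\Omega(\sqrt g/M)$ for $K\ge3$ in the range of Table 1. Under largest-index selection, they differ by at most $g/K$.

The results have three limitations. First, they concern the worst admissible schedule and do not show that the policy learned by PALORA produces it. Second, they concern long memory. For the value $g=0.1$ used in [1], the imbalance is trivially at most ten. Third, the upper bounds do not cover unequal gaps or dataset sizes, intermittent availability, or varying numbers of participants and local iterations.

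The exact exponential base for fixed $K$ and the best power of $1/g$ for $K=2$ are left open.

## 8 Conclusion

In this paper, the participation imbalance permitted by an above-average fairness constraint was studied for symmetric devices. It was bounded independently of the training length and the forgetting rate. The bound is linear in $M$ for one participant. For $2\le K\le M/4$, large $M$, and sufficiently long memory, the worst case was shown to be $K^{\Theta(M)}$. A scheduler that needs a small imbalance must therefore satisfy a stronger condition than an above-average index.
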